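# Sharp Limits of Robustness for Gradient Conjugate Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient conjugate prior (GCP) network fits Student's t-distribution, including its degrees of freedom, by gradient descent. Gurevich and Stuke studied it for a Gaussian ground truth of variance $V_g$, contaminated by a proportion $\varepsilon$ of remote outliers of a fixed shape. They obtained errors $O(e^{-c/\varepsilon})$ for the mean and $O(\varepsilon)$ for the corrected variance. We determine what can be guaranteed for arbitrary outliers. If training starts at the true mean or at the median, the worst-case error of the mean is $(1+o(1))\sqrt{6\varepsilon V_g}$. The constant $6$ solves an extremal problem for the Hilbert transform. The lower bound is attained by smooth outliers for which the dynamics has a single, globally attracting equilibrium, and the corrected variance at this equilibrium is arbitrarily small. We also show that the equilibria with at least one degree of freedom break down exactly at $\varepsilon=(3-\sqrt3)/6\approx0.211$.

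## 1 Introduction

Heavy-tailed likelihoods are a standard defence against wrongly labeled samples, and it is attractive to let the data decide how heavy the tails should be. The GCP networks of Gurevich and Stuke [1, 2] do this for every input. Their robustness is analyzed in [1] under Huber's model [3], in which the labels at a given input have the distribution

$$p_c=(1-\varepsilon)p_g+\varepsilon p_o,\qquad p_g=\mathcal N(m_g,V_g).\tag{1}$$

The fitted network yields a *prognostic* mean $m_p$ and variance $V_p$. Theorems 4.1 and 4.2 in [1] give $m_p-m_g=O(e^{-c/\varepsilon})$ and $V_p-V_g=O(\varepsilon)$. There, $p_o$ belongs to a fixed location–scale family, and the equilibrium is held fixed as $\varepsilon\to0$. We ask how far these estimates extend to unrestricted $p_o$ and to $\varepsilon$ that is not small.

Our contributions are the following.

**1.** For every $\varepsilon\in(0,1)$, we construct a smooth $p_o$ for which all trajectories of the GCP dynamics converge to one equilibrium. At this equilibrium, $m_p-m_g$ is arbitrarily close to $\sqrt{6\varepsilon V_g/(1-\varepsilon)}$ and $V_p$ is arbitrarily close to zero (Theorem 3.1).

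**2.** We prove the matching upper bound along the whole trajectory (Theorem 3.2). For training started at $m_g$ or at the median of $p_c$,

$$\sup_{p_o}\ \sup_{t}|m(t)-m_g|=(1+o(1))\sqrt{6\varepsilon V_g}\qquad\text{as }\varepsilon\to0.\tag{2}$$

From any other fixed initial mean, the worst-case error does not tend to zero (Theorem 3.3).

**3.** We find the exact breakdown point of the equilibria with at least one degree of freedom, and the order at which their error blows up (Theorem 4.1).

For comparison, the median has the minimax bias $(1+o(1))\varepsilon\sqrt{\pi V_g/2}$ [3]. Thus training can make this initial estimate worse by a factor of order $\varepsilon^{-1/2}$.

### 1.1 Main idea

Let $m_g=0$ and $V_g=1$. Remote outliers hardly pull on the mean, but they drive the number of degrees of freedom and the scale to zero. In this limit, the mean moves according to the Hilbert transform of the data density:

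$$\dot m=\mathrm{p.v.}\!\int\frac{p_c(y)}{y-m}\,dy\approx-m+\varepsilon\,\mathrm{p.v.}\!\int\frac{p_o(y)}{y-m}\,dy .$$

The kernel is singular, so outliers placed *inside* the bulk of the Gaussian become influential. After rescaling by $\sqrt\varepsilon$, the question is this: on how long an interval $(0,L)$ can the Hilbert transform of a probability distribution dominate the function $x$?

A point mass achieves $L=2$. The optimum is $L=\sqrt6$, attained by the density proportional to $(x-L/3)^{3/2}(L-x)^{-1/2}$ on $(L/3,L)$. To obtain (2), we prove a version of this extremal statement that tolerates a small exceptional set. We then use the decay of the energy to show that the scale is nearly the same at most of the points crossed by $m(t)$.

### 1.2 Related work

Student's t-likelihood with estimated degrees of freedom was advocated in [4]. Apart from [1, 2], the closest result is that of Lucas [5], who showed that the resulting estimator has an unbounded influence function. Fernández and Steel [6] showed that the likelihood can be unbounded at atoms of the data. Our example is of a different kind, since its likelihood is bounded and has only one critical point.

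Existence of maximizers and their escape to the Gaussian limit are studied in [7], and [8] is a recent simulation study under contamination. Breakdown points for *fixed* degrees of freedom are known; see [9] and, for related losses, [10]. We know of no earlier determination of the worst-case error of the training dynamics, or of the breakdown point in Theorem 4.1.

Several ingredients are classical.

- The complex location–scale parameter was used for the Cauchy likelihood by McCullagh [11], and the logarithmic limit of the Cauchy loss appears in myriad filtering [12].
- Weak-type bounds for the Hilbert transform of a measure go back to Loomis [13], with sharp variants in [14, 15]. They concern constant thresholds, whereas ours is linear. The explicit transform pairs below are of the type used for the airfoil equation [16].
- The number $(3-\sqrt3)/6$ is the weight at which a two-point distribution has Gaussian kurtosis, and it is familiar from projection pursuit [17]. For expansions of the t-likelihood at the Gaussian limit, see [18].

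## 2 The GCP approach

### 2.1 Explicit dynamical system

As in [1], we fix an input and study the population dynamics of the outputs $m\in\mathbb R$ and $\alpha,\beta,\nu>0$. Put

$$\sigma=\frac{\beta(\nu+1)}{\nu},\qquad s=\sqrt{2\sigma},\qquad z=y-m .$$

For a probability distribution $p$, define

$$F_p=\int\frac{z\,p(y)\,dy}{s^2+z^2},\qquad R_p=\int\frac{s^2p(y)\,dy}{s^2+z^2},\qquad \Lambda_p=\int\ln\Big(1+\frac{z^2}{s^2}\Big)p(y)\,dy .$$

The subscripts $g$ and $o$ refer to $p_g$ and $p_o$, and no subscript refers to $p_c$. System (12)–(14) in [1] reads

$$\dot m=(2\alpha+1)F,\qquad\dot\alpha=D(\alpha)-\Lambda,\qquad\dot\beta=\frac H\beta,\qquad\dot\nu=-\frac{H}{\nu(\nu+1)},\tag{3}$$

where $H=\alpha-(\alpha+\frac12)R$, $D(\alpha)=\Psi(\alpha+\frac12)-\Psi(\alpha)$, and $\Psi$ is the digamma function.

An *outliers distribution* is any probability distribution $p_o$, possibly with atoms, for which $\int\ln(1+y^2)p_o\,dy<\infty$. This condition is needed for (3) to be defined.

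### 2.2 Energy and prognostic variance

System (3) is the gradient flow of the expected negative log-likelihood of Student's t-distribution with $2\alpha$ degrees of freedom [2]. This *energy* equals

$$E=(\alpha+\tfrac12)\Lambda+\ln s+\gamma(\alpha)=U+\alpha\Lambda+\gamma(\alpha),\tag{4}$$

where

$$\gamma(\alpha)=\ln\frac{\sqrt\pi\,\Gamma(\alpha)}{\Gamma(\alpha+1/2)},\qquad U=\frac12\int\ln(s^2+z^2)\,p_c\,dy .$$

The quantity $\beta^2+\nu^2+\frac23\nu^3$ is conserved (cf. [2]). Hence, along a trajectory, $\beta$ and $\nu$ are bounded continuous functions of $\sigma$. As in [1], an *equilibrium* is a triple $(m,\alpha,\sigma)$ at which $F=H=D(\alpha)-\Lambda=0$.

The prognostic mean is $m_p=m$. The prognostic variance $V_p=\sigma/(\alpha-A(\alpha))$, where $0<A(\alpha)<1$, is the unique root of

$$R_{\mathcal N(m,V_p)}(m,s)=\frac{2\alpha}{2\alpha+1};\tag{5}$$

see [1, Corollary C.1].

## 3 Worst-case prognostic mean and variance

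We begin with the lower bound, which holds for every proportion of outliers.

**Theorem 3.1.** *Let $\varepsilon\in(0,1)$ and $\eta>0$. There is an outliers distribution $p_o$, a mixture of a Gaussian and a smooth compactly supported density, with the following properties.*

1. *System (3) has exactly one equilibrium, and $(m(t),\alpha(t),\sigma(t))$ converges to it for all initial data.*
2. *At this equilibrium,*
$$\Big|m_p-m_g-\sqrt{\frac{6\varepsilon V_g}{1-\varepsilon}}\Big|\le\eta,\qquad V_p\le\eta .$$

The proof is given in Appendix B. The equilibrium is the only critical point of $E$ and is its global minimum. Hence restarts, or a different optimizer or parametrization, cannot find a better one. Nor can the mean be repaired by a correction formula.

**Corollary 3.1.** *Every estimate of $m_g$ computed from $\varepsilon$, $V_g$ and the limits of $m,\alpha,\beta,\nu$ has worst-case error at least $\sqrt{6\varepsilon V_g/(1-\varepsilon)}$.*

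*Proof.* Reflect the distribution $p_c$ from Theorem 3.1 about $m_p$. The result has the form (1) with ground truth mean $2m_p-m_g$, and it yields the same limits. For one of the two distributions, the error is at least $|m_p-m_g|$. Now let $\eta\to0$. ∎

The next theorem shows that the example is asymptotically the worst possible.

**Theorem 3.2.** *Fix $V_g$, initial values $\alpha_0,\beta_0,\nu_0>0$, and $L>\sqrt6$. There is $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0)$, every outliers distribution, and every $m(0)$ with $|m(0)-m_g|\le\frac12\sqrt{\varepsilon V_g}$, the solution of (3) satisfies*
$$|m(t)-m_g|<L\sqrt{\varepsilon V_g}$$
*on its whole interval of existence.*

The proof is given in Appendix C. The median of $p_c$ is an admissible $m(0)$ for small $\varepsilon$, so Theorems 3.1 and 3.2 imply (2). An assumption on $m(0)$ is necessary.

**Theorem 3.3.** *Fix $p_g$ and initial data with $m(0)\ne m_g$. There is $c>0$ such that, for every $\varepsilon\in(0,1)$, some smooth outliers distribution yields $|m(t)-m_g|\ge c$ for all $t\ge0$.*

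The proof is given in Appendix D.

## 4 Breakdown of equilibria with at least one degree of freedom

The examples in Sec. 3 make $\alpha$ small, and the user can observe this. Suppose, therefore, that a fit is accepted only if $2\alpha\ge1$. Such fits have uniformly bounded error precisely when $\varepsilon$ is below

$$\varepsilon_*=\frac{3-\sqrt3}{6}=0.2113\ldots$$

**Theorem 4.1.**

1. *There is an absolute constant $C$ such that, for every $\varepsilon\in(0,\varepsilon_*)$ and every outliers distribution, each equilibrium with $\alpha\ge\frac12$ satisfies*
$$(m_p-m_g)^2\le\frac{CV_g}{\varepsilon_*-\varepsilon},\qquad\frac{V_g}{C}\le V_p\le\frac{CV_g}{\varepsilon_*-\varepsilon}.$$
2. *Let $\varepsilon\in(0,1)$, $0<\varepsilon'<\min(\varepsilon,\varepsilon_*)$, and $N>0$. For some finite Gaussian mixture $p_o$, the energy has a local minimum with $\alpha\ge N$ and*
$$\min\{(m_p-m_g)^2,\,V_p\}\ge\frac{\varepsilon'^2V_g}{3(\varepsilon_*-\varepsilon')}.$$

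The proof is given in Appendix E. By item 2, the order $(\varepsilon_*-\varepsilon)^{-1}$ in item 1 is sharp as $\varepsilon\uparrow\varepsilon_*$, and both errors are unbounded for $\varepsilon\ge\varepsilon_*$. The experiments in [1] use at most 20% of outliers, which is just below this threshold.

## 5 Conclusion

For arbitrary outliers, the error of the GCP mean is $\sqrt{6\varepsilon V_g}$ to leading order, and the prognostic variance can collapse for every $\varepsilon>0$. Fits with at least one degree of freedom have bounded error exactly for $\varepsilon<\varepsilon_*$.

Like the theorems in [1], these results concern the population dynamics at a fixed input. We make no claims about finite samples or shared weights. The worst case in (2) also needs extremely remote outliers. Steps 1 and 2 in Appendix C.2 show that, from $m(0)=m_g$, the error is $o(\sqrt\varepsilon)$ as long as $\varepsilon\int\ln(1+y^2)p_o\,dy$ stays bounded. In the regime of [1, Sec. 4], this quantity tends to a positive constant.

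## References

[1] P. Gurevich, H. Stuke. Robustness against outliers for deep neural networks by gradient conjugate priors. arXiv:1905.08464.

[2] P. Gurevich, H. Stuke. Gradient conjugate priors and multi-layer neural networks. arXiv:1802.02643.

[3] P. J. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 1964.

[4] K. Lange, R. Little, J. Taylor. Robust statistical modeling using the t distribution. *J. Amer. Statist. Assoc.* 84, 1989.

[5] A. Lucas. Robustness of the Student t based M-estimator. *Comm. Statist. Theory Methods* 26, 1997.

[6] C. Fernández, M. Steel. Multivariate Student-t regression models: pitfalls and inference. *Biometrika* 86, 1999.

[7] M. Hasannasab, J. Hertrich, F. Laus, G. Steidl. Alternatives to the EM algorithm for ML-estimation of location, scatter matrix and degree of freedom of the Student-t distribution. arXiv:1910.06623.

[8] A. Ng, S. Zhu, A. G. Zhang, N. Reid. Robust regression with Student's T: the role of degrees of freedom. arXiv:2603.00269.

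[9] C. Hennig. Breakdown points for maximum likelihood estimators of location-scale mixtures. *Ann. Statist.* 32, 2004.

[10] M. Miao, S. Zheng, Y.-G. Wang, J. Jiang. Adaptive redescending regression with q-polynomial losses. arXiv:2611.27399.

[11] P. McCullagh. Möbius transformation and Cauchy parameter estimation. *Ann. Statist.* 24, 1996.

[12] J. Gonzalez, G. Arce. Optimality of the myriad filter in practical impulsive-noise environments. *IEEE Trans. Signal Process.* 49, 2001.

[13] L. Loomis. A note on the Hilbert transform. *Bull. Amer. Math. Soc.* 52, 1946.

[14] B. Davis. On the distributions of conjugate functions of nonnegative measures. *Duke Math. J.* 40, 1973.

[15] A. Osękowski. A sharp one-sided bound for the Hilbert transform. *Proc. Amer. Math. Soc.* 141, 2013.

[16] F. Tricomi. *Integral Equations.* Interscience, 1957.

[17] D. Peña, F. Prieto. Cluster identification using projections. *J. Amer. Statist. Assoc.* 96, 2001.

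[18] N. L. Hjort. The exact amount of t-ness that the normal model can tolerate. *J. Amer. Statist. Assoc.* 89, 1994.

[19] N. Akhiezer. *The Classical Moment Problem.* Oliver & Boyd, 1965.

## Appendix A. Auxiliary estimates

From now on, $m_g=0$ and $V=V_g$. The letters $c,C$ denote positive constants that may change from line to line. We put $\rho=1/(2\alpha+1)$, so that

$$H=(\alpha+\tfrac12)(1-R-\rho).$$

The representation $D(\alpha)=\int_0^\infty e^{-\alpha t}(1+e^{-t/2})^{-1}dt$ gives

$$\frac1\alpha-2\le D\le\frac1\alpha,\qquad D'\le-\frac1{2\alpha^2},\qquad D\le\frac1{2\alpha}+\frac1{8\alpha^2}=\sum_{k\ge1}\frac{k+1}2\rho^k.\tag{6}$$

By (3), $\dot\sigma$ equals $H$ times a factor that is at least $1/\sigma$. Hence

$$\dot s\text{ has the sign of }H,\qquad|\dot s|\ge2|H|/s^3.\tag{7}$$

The Stieltjes transform $S_p(w)=\int p(y)\,dy/(y-w)$ satisfies

$$S_p(m+is)=F_p+iR_p/s,\qquad\int\operatorname{Im}S_p(m+is)\,dm=\pi .$$

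For a Schwartz density, it extends smoothly to $s=0$, where $\operatorname{Im}S_p=\pi p$. For every $p$,

$$|F_p|\le\frac1{2s},\qquad s^2F_p^2\le R_p(1-R_p),\qquad\partial_sR_p\ge0,\qquad|\partial_mR_p|\le\frac{R_p}{s}.\tag{8}$$

For the Gaussian,

$$-F_g=e^{-m^2/(2V)}\int\frac{z\sinh(mz/V)}{s^2+z^2}\,p_g(z)\,dz .$$

Since $x<\sinh x<x\cosh x$ for $x>0$, we obtain

$$e^{-m^2/(2V)}\big(1-R_g(0,s)\big)\le-\frac{VF_g(m,s)}{m}<1\qquad(m\ne0,\ s\ge0).\tag{9}$$

Let $c_0=\pi p_g(0)$. Substituting $y=m+sx$, we have, for bounded $m$ and $s$,

$$cs\le R_g\le c_0s,\qquad\partial_sR_g=2\int\frac{x^2p_g(m+sx)}{(1+x^2)^2}\,dx\ge c,\qquad\lim_{(m,s)\to0}\frac{R_g}{s}=c_0.\tag{10}$$

The bound $R_g\le c_0s$ holds for all $m$ and $s$. Finally, put

$$\lambda=\varepsilon\int\ln(1+y^2)\,p_o(y)\,dy .$$

Comparing the integrands, we have, for bounded $m$ and $s$,

$$\lambda-C\varepsilon\le\Lambda\le\lambda+C+2\ln(1/s).\tag{11}$$

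On compact subsets of $\{s>0\}$, we also have $\Lambda=\Lambda_g+\lambda+O(\varepsilon)$.

**Lemma A.1.** *Let $p_c$ be a bounded density, and consider a solution of (3) with bounded $m(t)$. Then it exists for all $t\ge0$, satisfies $s^2\le C\alpha$, and $H\in L^2(0,\infty)$. If $\alpha(t)$ is bounded, then the set of equilibria is nonempty and the solution approaches it.*

*Proof.* We have $E\le E(0)$, $U\ge\max(\ln s,-C)$, and $\gamma(\alpha)\ge-\frac12\ln\alpha$. By (4), $s^2\le C\alpha$ and $\alpha\ge c$.

On any time interval where $\alpha$ is bounded, (4) bounds $\Lambda$. Then $\ln s=U-\Lambda/2$ is bounded below, and the solution stays in a compact set. Since $\dot\alpha\le1/\alpha$, this gives global existence. LaSalle's invariance principle gives the last assertion.

By Gibbs' inequality, $E\ge-\ln\sup p_c$. As $\dot E\le-H^2/\beta^2$ and $\beta$ is bounded, $H\in L^2(0,\infty)$. ∎

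## Appendix B. Proof of Theorem 3.1

We choose, in this order, a small $\zeta\in(0,1/128]$, a small $\delta>0$, and a large $M$.

**1. The outliers distribution.** Let

$$\ell=\sqrt{\frac{6\varepsilon(1-\zeta)V}{1-\varepsilon}},\qquad b=\frac\ell3,\qquad q_0(y)=\frac6{\pi\ell^2}\,\frac{(y-b)^{3/2}}{(\ell-y)^{1/2}}\quad(b<y<\ell).$$

We take $\zeta$ so small that $\ell$ is within $\eta/2$ of $\sqrt{6\varepsilon V/(1-\varepsilon)}$. The function $q_0$ is a probability density, and

$$S_{q_0}(w)=\frac6{\ell^2}\Big(w-(w-b)\sqrt{\frac{w-b}{w-\ell}}\Big)$$

with the principal branch of the root. Indeed, the right-hand side is analytic off $[b,\ell]$, behaves as $-1/w$ at infinity, and has the jump $2\pi iq_0$ across $(b,\ell)$.

On the real line, $\operatorname{Re}S_{q_0}(x)=6\ell^{-2}(x-j(x))$. Here $j<0$ for $x<b$, $j=0$ on $(b,\ell)$, and $j=(x-b)^{3/2}(x-\ell)^{-1/2}$ for $x>\ell$.

Let $k_\delta$ be the density proportional to $\exp(-1/(1-x^2/\delta^2))$ on $(-\delta,\delta)$. We set

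$$q=q_0*k_\delta,\qquad p_o=(1-\zeta)q+\zeta\,\mathcal N(0,M^2).$$

By (9) and the location of the support of $q$, for all $s>0$,

$$F>0\ \text{ if }m\le0,\qquad F<0\ \text{ if }m\ge\ell+\delta.\tag{12}$$

**2. The limiting equation for the mean.** Put

$$h(m)=(1-\varepsilon)F_g(m,0)+\varepsilon(1-\zeta)F_q(m,0)=\frac{1-\varepsilon}{V}\big(d(m)-J(m)\big),$$

where $d(m)=m+VF_g(m,0)$ and $J=j*k_\delta$. By (9), $d(m)>0$ for $m>0$. The constants in this step do not depend on $\delta$.

- On $[0,\ell-\delta]$, we have $J\le0$ and $J(0)<0$. Hence $h>0$.
- On $[\ell-\delta/2,\ell+\delta]$, we have $J\ge c\delta^{-1/2}$. Hence $h<0$.
- On $(\ell-\delta,\ell-\delta/2)$, only the values of $k_\delta$ on $(-\delta,-\delta/2)$ contribute to $J$. There $k_\delta'\ge k_\delta/\delta$, so $J'\ge J/\delta$. At a zero of $h$, we have $J=d\ge c$, and therefore $h'<0$.

Thus $h$ has exactly one zero $m_*$ in $[0,\ell+\delta]$. It is simple and lies in $(\ell-\delta,\ell)$. Since $q_0\ge c\delta^{-1/2}$ on $(\ell-2\delta,\ell)$,

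$$q(m_*)\ge c\delta^{-1/2}.\tag{13}$$

**3. Large scales.** Let $m\in I=[-1,\ell+1]$ and $r=1-R_{\mathcal N(0,M^2)}$. Then

$$1-R\le C/s^2+\varepsilon\zeta r,\qquad s^2r\ge c\min(s^2,M^2).$$

Hence there is $s_1$ such that $1-R\le2\varepsilon\zeta r$ whenever $s,M\ge s_1$. Applying $-\ln(1-x)\ge x+x^2/2$ to $x=z^2/(s^2+z^2)$ and using Jensen's inequality, we get

$$\Lambda-(1-R)\ge\tfrac12\varepsilon\zeta r^2\ge16(1-R)^2 .$$

If also $|H|\le\frac14$, then $\rho\le2(1-R)\le4\zeta$. By (6), $D-\rho\le3\rho^2$ whenever $\rho\le\frac13$. Therefore,

$$\Lambda-(1-R)>D-\rho\qquad\text{if }m\in I,\ s\ge s_1,\ |H|\le\tfrac14.\tag{14}$$

**4. Uniqueness and location of the equilibrium.** At an equilibrium, the two sides of (14) are equal. Hence $m\in[0,\ell+\delta]$ and $s<s_1$. As $M\to\infty$, we have $\lambda\to\infty$. Then (11) and (6) give $\alpha\to0$, so $R\to0$, and (10) gives $s\to0$. These limits are uniform over all equilibria.

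The transform $S_{\mathcal N(0,M^2)}$ tends to zero in $C^1$ up to the real line. By Step 2 and the implicit function theorem, there is $s_2>0$, independent of large $M$, such that the zeros of $F$ in $[0,\ell+\delta]\times[0,s_2]$ form a curve $m=m(s)$ with a uniformly bounded derivative.

On this curve, $H=0$ means

$$\alpha=a(s):=\frac{R}{2(1-R)},\qquad R=s\operatorname{Im}S(m(s)+is).$$

After decreasing $s_2$, we have $a(s)\le Cs$ and $a'(s)\ge c$. Since $\partial_m\Lambda=-2F=0$ on the curve, (6) yields

$$\frac d{ds}\big[D(a(s))-\Lambda(m(s),s)\big]=D'(a)a'+\frac{2(1-R)}s\le-\frac c{s^2}+\frac2s<0$$

for small $s$. Hence there is at most one equilibrium for large $M$.

As $M\to\infty$, its mean tends to $m_*$, and $\liminf R/s\ge\pi\varepsilon(1-\zeta)q(m_*)$. By (5), and by (10) applied to $\mathcal N(m,V_p)$, we have $R\le\pi s/\sqrt{2\pi V_p}$. With (13), this gives $V_p\le C\delta$ for large $M$, where $C$ does not depend on $\delta$. Item 2 follows.

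**5. Global convergence.** Fix $M$ and any solution. By (12), $m(t)$ is bounded, so Lemma A.1 applies. It remains to bound $\alpha(t)$.

Outside $I$, all components of $p_c$ push $m$ towards $I$, and $q$ alone gives $|\dot m|\ge c(2\alpha+1)/(1+s^2)\ge c$. Thus $m(t)\in I$ for all large $t$. The function $W=\frac12((\alpha+\frac12)^2+\beta^2)$ satisfies

$$\dot W=(\alpha+\tfrac12)\big[(D-\rho)-(\Lambda-(1-R))\big].$$

If $W$ is large, then so is $\alpha$, and $\dot W\le3(\alpha+\frac12)\rho^2\le1$. If, moreover, $|H|\le\frac14$, then $1-R\le3\rho/2$ is small. This forces $s\ge s_1$, and $\dot W<0$ by (14).

Since $H\in L^2$, the set of times with $|H|>\frac14$ has finite measure. Hence $W$ is bounded. Lemma A.1 and Step 4 now give item 1. ∎

## Appendix C. Proof of Theorem 3.2

### C.1 An extremal problem for the Hilbert transform

**Lemma C.1.** *For each $L>\sqrt6$, there is $\kappa>0$ such that, for every probability distribution $p$ and every $r>0$, the set*
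$$X=\{x\in[L/3,L]:\operatorname{Re}S_p(x+ir)<x-\kappa\}$$
*has Lebesgue measure at least $\kappa$.*

*Proof.* **1.** Let $b=L/3$ and $\varphi(x)=\frac1\pi\sqrt{\frac{L-x}{x-b}}$ on $(b,L)$. Then

$$\int x\varphi(x)\,dx=\frac{L^2}6,\qquad\int\frac{\varphi(x)\,dx}{w-x}=1-\sqrt{\frac{w-L}{w-b}}\quad(w\notin[b,L]).$$

The principal root has nonnegative real part. Taking $w=y-ir$ and integrating against $p$, we obtain

$$\int\varphi(x)\operatorname{Re}S_p(x+ir)\,dx\le1\qquad\text{for every }p.\tag{15}$$

**2.** For $K>0$, put $S^K=S_p/(1-iS_p/K)$, so that $-1/S^K=-1/S_p+i/K$. This function maps the upper half-plane to itself, and $iyS^K(iy)\to-1$ as $y\to\infty$. By Nevanlinna's theorem [19], any such analytic function is the Stieltjes transform of a probability distribution. Direct calculation gives

$$|S^K|\le K,\qquad\operatorname{Im}S^K\ge\frac{|S^K|^2}K,\qquad|S^K-S_p|\le\frac{|S_p|^2}K,\qquad\operatorname{Re}S^K=\frac{\operatorname{Re}S_p}{|1-iS_p/K|^2}.$$

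In particular, $\int|S^K(x+ir)|^2dx\le\pi K$. Since $|S_p|\ge K$ implies $|S^K|\ge K/2$, the set $Y=\{x:|S_p(x+ir)|\ge K\}$ has measure at most $4\pi/K$.

**3.** Suppose that $|X|<\kappa<b$. Let $K\ge1$, and consider the function $\operatorname{Re}S^{K^3}(x+ir)$ on $(b,L)$. It is at least $x-\kappa-1/K$ outside $X\cup Y$, nonnegative on $Y\setminus X$, and at least $-K^3$ on $X$.

For any measurable set $B$, we have $\int_B\varphi\le C|B|^{1/2}$. Applying (15) to $S^{K^3}$ therefore yields

$$1\ge\frac{L^2}6-C\big(K^{-1/2}+K^3\kappa^{1/2}\big),$$

where $C$ depends only on $L$. This is false if we first take $K$ large and then $\kappa$ small. ∎

### C.2 Proof of Theorem 3.2

Put $u=\sqrt{\varepsilon V}$. Assume, to the contrary, that along a sequence $\varepsilon\to0$ there are outliers distributions and solutions for which $|m|$ reaches $Lu$. Let $T$ be the first such time. By symmetry, we may assume that $m(T)=Lu$, so that $F\ge0$ at time $T$. Passing to a subsequence, we have $\lambda\to\lambda_*\in[0,\infty]$. By (8) and (9),

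$$\frac{d|m|}{dt}\le\frac{(2\alpha+1)\varepsilon}{2s}.\tag{16}$$

**1. The case $\lambda_*=0$.** Let $E_g$ be the energy without outliers and $h_g=\frac12\ln(2\pi eV)$. The difference $E_g-h_g$ is the Kullback–Leibler divergence from $p_g$ to the fitted t-distribution.

Consider the solution without outliers that starts at $(0,\alpha_0,\beta_0,\nu_0)$. It has $m\equiv0$. The system without outliers has no equilibria [2, Theorem 3.2], so $\alpha$ is unbounded by Lemma A.1. Since $\dot\alpha\le1/\alpha$, it spends infinite time above every level. As $H\in L^2$, there is a sequence of times along which $\alpha\to\infty$ and $H\to0$. Along this sequence, $s^2/(2\alpha)\to V$ and $E_g\to h_g$.

Fix a small $\eta>0$. Since $\lambda\to0$, the vector field and the energy converge locally uniformly to those without outliers. Hence there is a fixed time $t_1$ at which $E,E_g\le h_g+\eta$ for all small $\varepsilon$. By (16), $T>t_1$.

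Student's t-distributions can converge to $p_g$ in total variation only if $\alpha\to\infty$ and $s^2/(2\alpha)\to V$. By Pinsker's inequality, for small $\eta$ we therefore have $\alpha\ge1$ and $V\le s^2/\alpha\le3V$ on the set $\{E_g\le h_g+2\eta\}$. On this set, $\ln s+\gamma(\alpha)$ is bounded. As long as the solution stays there after $t_1$,

$$(E_g-h_g)+\varepsilon(\alpha+\tfrac12)\Lambda_o=E-h_g+O(\varepsilon)\le\eta+O(\varepsilon)<2\eta .$$

Consequently, the solution never leaves this set, and $\varepsilon\alpha\Lambda_o\le2\eta$ at time $T$.

By (8), $s^2F_o^2\le1-R_o\le\Lambda_o$, whence $\varepsilon|F_o|\le\sqrt{6\eta}\,u/s^2$. By (9), $F_g\le-cLu/s^2$, with $c$ independent of $\eta$. For small $\eta$, we get $F<0$ at time $T$, a contradiction.

**2. The case $0<\lambda_*<\infty$.** Choose $\bar\alpha>\alpha_0$ with $D(\bar\alpha)<\lambda_*$. Then choose $\bar s>s(0)$ with $R_g(m,\bar s)>2\bar\alpha/(2\bar\alpha+1)$ for $|m|\le1$. By (7) and (11), for small $\varepsilon$ the solution cannot leave the region

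$$\alpha\le\bar\alpha,\qquad s\le\bar s\tag{17}$$

before time $T$. This also holds if $\lambda_*=\infty$.

Now take a small fixed $\underline s$, and put $\underline\alpha=c_0\underline s$. If $s=\underline s$ and $\alpha\ge\underline\alpha$, then $R\le\underline\alpha+\varepsilon$, so $H>0$. If $\alpha=\underline\alpha$ and $s\ge\underline s$, then $\dot\alpha>0$ by (6) and (11).

Thus $\underline s\le s\le\bar s$ on $[0,T]$. By (8) and (9), $F\le-cLu+C\varepsilon<0$ at time $T$, a contradiction.

**3. The case $\lambda_*=\infty$: the initial layer.** This case occupies the rest of the proof. Take $\kappa$ from Lemma C.1 and set

$$K=\frac{4\pi}\kappa,\qquad\eta=\min\Big(\frac14,\frac\kappa{8K}\Big),\qquad s_*=\frac2{c_0\lambda},\qquad t_0=\frac{\beta_0^2}2 .$$

Since $\frac d{dt}\beta^2=2H\ge-1$ and $s^2>2\beta$, we have $s\ge c$ up to time $t_0$. By (16) and (17), $T>t_0$ and $|m|\le u/2+C\varepsilon$ on $[0,t_0]$.

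Let $t_1>t_0$ be the first time at which $s=(1+\eta)s_*$, with $t_1=T$ if this does not happen before $T$. By (6) and (11), on $[0,t_1]$ we have

$$\Lambda=(1+o(1))\lambda,\qquad\dot\alpha=1/\alpha-(1+o(1))\lambda .$$

On all of $[0,T]$, we have $\dot\alpha\le1/\alpha-\lambda+C$. Hence $\alpha\lambda$ enters any fixed neighborhood of $1$ in time $O(1/\lambda)$, and, uniformly in $t$,

$$\alpha\lambda=1+o(1)\ \text{ on }[t_0,t_1],\qquad\alpha\lambda\le1+o(1)\ \text{ on }[t_0,T].\tag{18}$$

Let $t\in[t_0,T]$ and $s\ge(1+\eta)s_*$. Then (10) and (18) give

$$H\le\alpha-\tfrac12(1-\varepsilon)R_g\le-cs,$$

and so $\dot s\le-c/s^2$ by (7). Therefore $\int_{t_0}^{t_1}dt/s\le C\int_0^{\bar s}s\,ds\le C$. Using (16), we conclude that $t_1<T$ and

$$|m|\le u/2+C\varepsilon\ \text{ on }[0,t_1],\qquad s\le(1+\eta)s_*\ \text{ on }[t_1,T].\tag{19}$$

**4. The scale follows $\alpha$.** We claim that

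$$H\le\eta\alpha\qquad\text{on }[t_1,T].\tag{20}$$

At time $t_1$, we have $H<0$. At any time when $H=\eta\alpha$, we have $R<2\alpha$, and hence $s\le C\alpha$ by (10). Then (6)–(8) and (10) yield

$$\begin{aligned}\frac d{dt}(H-\eta\alpha)&=(1-R-\eta)\dot\alpha-(\alpha+\tfrac12)(\dot m\,\partial_mR+\dot s\,\partial_sR)\\&\le\frac1\alpha+\frac{C\alpha}{s^2}-\frac{c\eta\alpha}{s^3}\le\frac\alpha{s^3}(C\alpha-c\eta)<0 .\end{aligned}$$

This proves (20).

**5. A level that cannot be crossed.** Let $\tilde S$ be the Stieltjes transform of the distribution of $y/u$, where $y\sim p_o$. Then $S_o(uw)=\tilde S(w)/u$. Put $r=s_*/u$ and $\ln_-x=\max(0,-\ln x)$. There is $x\in[L/3,L]$ such that

$$\operatorname{Re}\tilde S(x+ir)<x-\kappa,\qquad\operatorname{Im}\tilde S(x+ir)\le K,\qquad\varepsilon\int\ln_-|y-xu|\,p_o\,dy\le\sqrt\varepsilon.\tag{21}$$

Indeed, by Lemma C.1, the first inequality holds on a set of measure at least $\kappa$. By Markov's inequality, the second fails on a set of measure at most $\kappa/4$. The third fails on a set of measure $o(1)$, because $\int_{L/3}^L\ln_-|y-xu|\,dx\le L\ln(1/u)+2$ for every $y$.

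Let $t_2$ be the first time at which $m=xu$. Then $F\ge0$ at $t_2$. Since $L/3>1/2$, (19) shows that $t_2\in(t_1,T]$.

We compare the energies (4) at $t_1$ and $t_2$. At both times, $m,s,\alpha\to0$. Hence $\gamma(\alpha)=-\ln\alpha+o(1)$, and the Gaussian part of $U$ tends to $U_0=\int\ln|y|\,p_g\,dy$.

At $t_1$, we use (18), $\Lambda=(1+o(1))\lambda$, and $s^2+z^2\le C(1+y^2)$ to obtain

$$E(t_1)\le U_0+\lambda/2+1+\ln\lambda+o(1).$$

At $t_2$, we use (11), the last inequality in (21), and

$$\tfrac12\ln(s^2+z^2)\ge\tfrac12\ln(1+y^2)-C-\ln_-|z|$$

to obtain

$$E(t_2)\ge U_0+\lambda/2+\alpha\lambda-\ln\alpha-o(1).$$

As $E(t_2)\le E(t_1)$, we get $\alpha\lambda-\ln(\alpha\lambda)\le1+o(1)$. Thus $\alpha(t_2)\lambda\to1$.

All quantities below are taken at time $t_2$. By (20), $R\ge(1-\eta-o(1))c_0s_*$. If $s\le s_*$, then (8), (10) and (21) give

$$R\le c_0s+\varepsilon R_o(m,s_*)\le c_0s+\varepsilon Ks_*/u=c_0s+o(s_*).$$

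Together with (19), this shows that $r'=s/u$ satisfies $|r'-r|\le2\eta r\le r/2$. Since $|y-x-ir'|\ge\frac12|y-x-ir|$ for all real $y$,

$$|\tilde S(x+ir')-\tilde S(x+ir)|\le\frac{2|r'-r|}{r}\operatorname{Im}\tilde S(x+ir)\le4\eta K\le\frac\kappa2 .$$

Finally, $\varepsilon/u=u/V$. By (9) and (21),

$$F=\frac uV\big(\operatorname{Re}\tilde S(x+ir')-x+o(1)\big)\le\frac uV\Big(-\frac\kappa2+o(1)\Big)<0 .$$

This contradicts the choice of $t_2$. ∎

## Appendix D. Proof of Theorem 3.3

By symmetry, assume that $m_0=m(0)>0$. It suffices to treat small $\varepsilon$, because part of $p_o$ may be taken equal to $p_g$. Let

$$p_o=\tfrac12q+\tfrac12\mathcal N(0,M^2),$$

where $q$ is a smooth density supported in $(0,m_0)$. By (9), $m(t)\in[0,m_0]$, and the solution is global by Lemma A.1. The constants below depend only on $V$ and the initial data.

For large $M$, the number $\lambda$ is large. As in Steps 2 and 3 of Appendix C.2, the bounds (17) hold, $s\ge c$ on $[0,t_0]$, and $\alpha\le2/\lambda$ for $t\ge t_0$. By (7) and (10), $\dot s\le-c/s^2$ whenever $t\ge t_0$ and $s\ge C/\lambda$. Thus there is $t_1$ such that

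$$\int_0^{t_1}(1+1/s)\,dt\le C,\qquad s\le C/\lambda\ \text{ for }t\ge t_1 .$$

By (8) and (9), $\dot m\ge-Cm-C\varepsilon/s$. Gronwall's inequality gives $m\ge2c_1$ on $[0,t_1]$ for small $\varepsilon$, where $c_1>0$ does not depend on $\varepsilon$, $q$ or $M$.

Now let $q$ be supported in $(c_1,c_1+\delta)$, with $\delta<\min(c_1,\varepsilon V/(4c_1))$. Then

$$\tfrac\varepsilon2F_q(c_1,0)\ge\frac{\varepsilon}{2\delta}>\frac{2c_1}V .$$

By (9), $F(c_1,s)>0$ for all $s\le C/\lambda$, provided that $M$ is large. Hence $m(t)>c_1$ for all $t\ge0$. ∎

## Appendix E. Proof of Theorem 4.1

*Proof of item 1.* Consider an equilibrium with $\rho\le\frac12$. Put $r_g=1-R_g$ and $r_o=1-R_o$. Since $H=0$, there is $\omega\in[0,1]$ such that

$$\varepsilon r_o=\omega\rho,\qquad(1-\varepsilon)r_g=(1-\omega)\rho .$$

**1.** The difference $r_g(1-r_g)-s^2F_g^2$ equals $s^2$ times the variance of the complex random variable $(y-m-is)^{-1}$ under $p_g$. This function of $y$ is $s^{-2}$-Lipschitz, so the difference is at most $V/s^2$. Using $(1-\varepsilon)F_g=-\varepsilon F_o$ and (8), we obtain

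$$(1-\varepsilon)^2r_g(1-r_g)-V/s^2\le\varepsilon^2r_o(1-r_o).$$

After division by $\rho$, this becomes

$$1-\varepsilon-\frac V{\rho s^2}\le\omega+\rho(1-2\omega)\le\max(\omega,\tfrac12).\tag{22}$$

**2.** Suppose that $\rho s^2\ge V/(\varepsilon_*-\varepsilon)$. Then (22) gives $\omega\ge1-\varepsilon_*>\frac34$. By Jensen's inequality, $\Lambda_p\ge-\ln R_p$ for every $p$. Expanding the logarithms, we get

$$\Lambda\ge\sum_{k\ge1}\frac{a_k}k\rho^k,\qquad a_k=\frac{(1-\omega)^k}{(1-\varepsilon)^{k-1}}+\frac{\omega^k}{\varepsilon^{k-1}}.$$

Here $a_1=1$ and

$$a_2=1+\frac{(\omega-\varepsilon)^2}{\varepsilon(1-\varepsilon)}>1+\frac{(1-2\varepsilon_*)^2}{\varepsilon_*(1-\varepsilon_*)}=3 .$$

For $k\ge3$, we have $a_k\ge3^k/4\ge k(k+1)/2$, because $\varepsilon<\frac14$. By (6), $\Lambda>D(\alpha)$, which is impossible at an equilibrium. Thus

$$\rho s^2<\frac V{\varepsilon_*-\varepsilon}.\tag{23}$$

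**3.** Let $\vartheta(x)=\mathbb E[xZ^2/(1+xZ^2)]$, where $Z$ is standard normal. This function is increasing, and $cx\le\vartheta(x)\le x$ whenever $\vartheta(x)\le\frac23$.

By (5), $\vartheta(V_p/s^2)=\rho$, so $\rho s^2\le V_p\le C\rho s^2$. Since $R_g(m,s)\le R_g(0,s)$, we also have

$$\vartheta(V/s^2)\le r_g\le\tfrac43\rho\le\tfrac23 .$$

Therefore $V\le C\rho s^2\le CV_p$.

If $|m|\ge6\sqrt V$, then Chebyshev's inequality gives $r_g\ge\frac89\,m^2/(4s^2+m^2)$, and hence $m^2\le24\rho s^2$. Together with (23), these estimates prove item 1.

*Proof of item 2.* **1.** Let $M^2=V/(2(\varepsilon_*-\varepsilon'))$. The mixture of $p_g$ with a point mass of weight $\varepsilon'$ at $M$ has the fourth cumulant

$$\varepsilon'(1-\varepsilon')\big[(1-6\varepsilon'(1-\varepsilon'))M^4-6(1-2\varepsilon')VM^2+3V^2\big].$$

Since $1-6\varepsilon'(1-\varepsilon')\le6(\varepsilon_*-\varepsilon')(1-2\varepsilon')$, the bracket is at most $3V(V-(1-2\varepsilon')M^2)<0$.

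Replacing the point mass by a narrow Gaussian, we obtain a distribution $P$ with kurtosis less than $3$. Its mean is $m_P=\varepsilon'M$, and its variance satisfies $V_P\ge\varepsilon'^2M^2$.

**2.** We use the coordinates $m$, $v=\sigma/\alpha$ and $\xi=1/\alpha$. Put $\mu_k=\int z^kP\,dy$. Since $\gamma(\alpha)=\frac12\ln(\pi/\alpha)+\xi/8+O(\xi^2)$, the energy for $P$ satisfies, locally uniformly in $(m,v)$,

$$E_P=\frac12\ln(2\pi v)+\frac{\mu_2}{2v}+\frac\xi8\Big(1+\frac{2\mu_2}v-\frac{\mu_4}{v^2}\Big)+O(\xi^2).$$

The first two terms have a strict minimum at $(m_P,V_P)$. There the expression in parentheses equals $3$ minus the kurtosis, and so is positive.

Take a small closed box $B=B_0\times[0,\xi_0]$, where $B_0$ is centered at $(m_P,V_P)$. Then $(m_P,V_P,0)$ is the unique minimum point of $E_P$ on $B$. Let $\Sigma$ be the union of the closed faces of $B$ other than $\{\xi=0\}$. Fix an interior point $x_0\in B$ with $E_P(x_0)<\min_\Sigma E_P$.

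**3.** Let

$$p_c=(1-\zeta)P+\zeta\,\mathcal N(0,e^{\theta/\zeta}),\qquad\theta>0 .$$

Since $\varepsilon'<\varepsilon$, for small $\zeta$ this distribution has the form (1) with a Gaussian mixture $p_o$. Its energy $E$ extends continuously to $B$. As $\zeta\to0$:

- $E\ge E_P-O(\zeta)$ on $B$;
- $E\to\infty$ uniformly on the face $\{\xi=0\}$;
- $E(x_0)\to E_P(x_0)+\theta(\alpha(x_0)+\frac12)$.

We choose $\theta$ small and then $\zeta$ small. The minimum of $E$ over $B$ is then attained at an interior point. By shrinking $B$, we ensure that $\alpha\ge N$ at this point, and that $m_p$ and $V_p=v\alpha/(\alpha-A(\alpha))$ are as close to $m_P$ and $V_P$ as we wish. Since $\varepsilon'^2M^2=\varepsilon'^2V/(2(\varepsilon_*-\varepsilon'))$, this proves item 2. ∎
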